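# CLT for rough linear spectral statistics of high-dimensional sample covariance matrices in elliptical distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Hu and Li proved a central limit theorem on the scale $p^{-1/2}$ for linear spectral statistics of elliptical samples whose dimension $p$ is proportional to the sample size. Their test functions are analytic. We show that, inside the bulk of the limiting spectrum, any positive order of Sobolev regularity suffices. Elsewhere we require an integrable derivative. The population must be a Gaussian scale mixture or have a normalized log-radius with a fixed law of finite Fisher information. Its scale variable and scatter matrix must not be too close to zero, but need no upper bound. The theorem covers Hölder functions of every exponent and singularities $|x-x_0|^{-\beta}$, $\beta<1/2$, in the bulk. It fails for every negative Sobolev order. Order zero remains open.

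*Keywords:* Circular orthogonal ensemble; Covariance matrix; Elliptical distribution; Gaussian scale mixture; Rough test function.

## 1. Introduction

Many procedures of multivariate analysis rest on a linear spectral statistic (LSS), the average of a test function $f$ over the eigenvalues of a sample covariance matrix. Suppose that the dimension $p$ grows in proportion to the sample size $n$. For analytic $f$ and populations with independent components, Bai and Silverstein [3] proved a central limit theorem (CLT) with fluctuations of order $1/p$. An elliptical population has the form
$$\mathbf x=\xi\mathbf A\mathbf u,\tag{1}$$
where $\mathbf A$ is a deterministic $p\times p$ matrix, $\mathbf u$ is uniform on the unit sphere of $\mathbb R^p$, and $\xi\ge0$ is independent of $\mathbf u$. The order $1/p$ persists when $\xi^2/p$ has variance $O(1/p)$ [10]. It becomes $p^{-1/2}$ when $\xi^2/p$ has a nondegenerate limit. This was shown in [15] for spherical scale mixtures, in [11] for complex populations, and by Zhang, Hu and Li [22] for model (1). The theorem of [22], which is the closest to ours, assumes that $f$ is analytic and that $\xi^2/p$ and $\|\mathbf A\|$ are bounded. Related CLTs concern resolvent bilinear forms [20], separable covariance matrices [2,17] and deformed Wigner matrices [13].

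How regular must $f$ be? On the scale $1/p$, the limiting variance requires half a derivative in $L^2$. Smooth functions are treated in [16], and Landon and Sosoe [14] come arbitrarily close to half a derivative in the bulk of Wigner matrices. On the scale $p^{-1/2}$, the limiting variance is finite for every integrable $f$ supported in the bulk. Nevertheless, half a derivative is again a barrier. Moving each eigenvalue by one spacing can change the LSS of an $\alpha$-Hölder function by $p^{-\alpha}$. For $\alpha<1/2$, even optimal bounds on eigenvalue locations are therefore insufficient.

We pass this barrier for a class of elliptical populations that includes finite Gaussian scale mixtures and all multivariate $t$-distributions. For square integrable test functions supported in the bulk, we prove square-root cancellation up to a factor $p^\varepsilon$. The CLT for every positive Sobolev order follows.

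The proof compares a positive fraction of the eigenvalues with the circular orthogonal ensemble (COE). Several ingredients have precedents. Conditioning on outer eigenvalues and applying a logarithmic Sobolev inequality comes from [5], and comparing ensembles by a change of variables comes from [18]. Integration by parts on the orthogonal group was used for weakly coupled matrix integrals in [7,9]. Our bound on eigenvalue locations uses a discrete form of the method of characteristics [12], and concentration for the COE is deduced from [1]. The main new step is an estimate for the logarithmic derivative of the joint eigenvalue density which needs no weak coupling.

Section 2 states the results and Section 3 illustrates them. Section 4 contains the main proofs, and the Appendix proves the supporting lemmas.

## 2. CLT for rough LSSs in elliptical distributions

### 2.1. Preliminary

We write $F^{\mathbf B}$ for the empirical spectral distribution of a symmetric matrix $\mathbf B$, and identify measures with their distribution functions. Let $c>0$, and let $H,M\ne\delta_0$ be probability measures on $[0,\infty)$. For $z\in\mathbb C^+$, consider
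$$s=c\int\frac{\sigma\,dH(\sigma)}{\sigma g-z},\qquad g=\int\frac{t\,dM(t)}{1+ts},\qquad m=\int\frac{dH(\sigma)}{\sigma g-z}.\tag{2}$$
In the notation of [22], $s=s_1$ and $g=-zs_2$. We use the following facts from [21] and [8, Propositions 1.1–1.2, Theorem 3.1, Lemmas 3.3–3.4].

- System (2) has a solution in which $s$ is the Stieltjes transform of a positive measure on $[0,\infty)$, and $m$ is that of a probability measure $F^{c,H,M}$.
- For independent standard Gaussian vectors $\mathbf z_j$, this measure is the almost sure limiting spectral distribution of $n^{-1}\sum_jt_j\boldsymbol\Sigma^{1/2}\mathbf z_j\mathbf z_j^\top\boldsymbol\Sigma^{1/2}$ when $p/n\to c$, $F^{\boldsymbol\Sigma}\to H$ and $n^{-1}\sum_j\delta_{t_j}\to M$.
- The boundary values $s(x)$ and $m(x)$ exist for $x>0$. There $F^{c,H,M}$ has the continuous density $\Im m(x)/\pi$, which is positive exactly when $\Im s(x)>0$.

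If $H$ or $M$ equals $\delta_0$, we set $F^{c,H,M}=\delta_0$. The Sobolev space $W^{\alpha,2}$ is defined by $\int(1+k^2)^\alpha|\hat f(k)|^2dk<\infty$.

### 2.2. Main results

Let $\mathbf x_j=\xi_j\mathbf A\mathbf u_j$, $j\le n$, be independent copies of (1), and put
$$\mathbf B_n=\frac1n\sum_{j=1}^n\mathbf x_j\mathbf x_j^\top,\qquad\boldsymbol\Sigma=\mathbf A\mathbf A^\top,\qquad\tilde H_n=\frac1n\sum_{j=1}^n\delta_{\xi_j^2/p}.$$
By rotation invariance we may take $\mathbf A=\boldsymbol\Sigma^{1/2}$. We assume the following.

**A1** $c_n=p/n\to c\in(0,\infty)$.

**A2** $H_p=F^{\boldsymbol\Sigma}$ converges weakly to a probability measure $H\ne\delta_0$.

**A3** The law $M_p$ of $\xi^2/p$ converges weakly to a probability measure $\tilde H\ne\delta_0$.

Rough test functions need one more condition.

**S** There is a random variable $w>0$ such that, for every $\varepsilon>0$, $\Pr(w<p^{-\varepsilon})=o(1/p)$ and $\lambda_{\min}(\boldsymbol\Sigma)\ge p^{-\varepsilon}$ for large $p$. Moreover, one of the following holds:

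- (a) $\xi^2=w\chi_p^2$ with independent factors, where the law of $w$ may depend on $p$;
- (b) $\xi^2=pw$, the law of $w$ is fixed, and $\log w$ has a density whose square root lies in $W^{1,2}$.

The $t$-distribution with $d>0$ degrees of freedom is case (a) with $w=d/\chi_d^2$. Following [22], we write
$$G_{n1}=F^{\mathbf B_n}-F^{c_n,H_p,\tilde H_n},\qquad G_{n2}=F^{c_n,H_p,\tilde H_n}-F^{c_n,H_p,M_p},\qquad G_n=G_{n1}+G_{n2}.$$
The *bulk* $\mathcal B$ is the open subset of $(0,\infty)$ where the density of $F^{c,H,\tilde H}$ is positive.

**Theorem 1.** *Assume A1–A3 and S. Let $f_n\in L^2$ be deterministic Borel functions supported in a fixed compact subset of $\mathcal B$. For every $\varepsilon>0$,*
$$\int f_n\,dG_{n1}=O_P\big(p^{-1/2+\varepsilon}\|f_n\|_{L^2}\big).$$

Now consider real functions $f=f^{\rm a}+f^{\rm r}$ such that

- $f^{\rm a}$ is absolutely continuous on $[0,\infty)$, with integrable derivative;
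- $f^{\rm r}$ is a Borel function in $W^{\alpha,2}$ for some $\alpha>0$, with compact support in $\mathcal B$.

With $s$ the solution of (2) for $(c,H,\tilde H)$, define $\theta(x,t)=\pi^{-1}\arg(1+ts(x))\in[0,1]$ and
$$\varphi_f(t)=\int_0^\infty(f^{\rm a})'(x)\,\theta(x,t)\,dx-\int f^{\rm r}(x)\,\partial_x\theta(x,t)\,dx.\tag{3}$$
The derivative $\partial_x\theta$ exists on $\mathcal B$ by Lemma 1 below.

**Theorem 2.** *Assume A1–A3 and S, and let $f_1,\dots,f_k$ be as above. Then*
$$\sqrt p\Big(\int f_1\,dG_n,\dots,\int f_k\,dG_n\Big)$$
*converges weakly to a centered Gaussian vector $(Y_{f_1},\dots,Y_{f_k})$ with*
$$\operatorname{Cov}(Y_{f_i},Y_{f_j})=c^{-1}\operatorname{Cov}_{\tilde H}(\varphi_{f_i},\varphi_{f_j}).$$
*The same holds with $G_{n2}$ in place of $G_n$. Condition S is not needed if all the $f_i^{\rm r}$ vanish.*

**Remark 1.** Under the boundedness assumptions of [22], an analytic function can be cut off away from the spectrum. Theorem 2 therefore contains part (ii) of their Theorem 2 and the resulting CLT for $G_n$. For $\boldsymbol\Sigma=\mathbf I$ and $f(x)=x^2$, we get $\varphi_f(t)=c^2t^2+2ct\int u\,d\tilde H(u)$, which reproduces the variance in their example. Their part (i) identifies the lower-order term for analytic $f$, and we do not reprove it.

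**Remark 2.** The order $\alpha$ cannot be negative, by Proposition 1 below. At $\alpha=0$, Theorem 1 misses the CLT by a factor $p^\varepsilon$. We also leave open roughness at the spectral edges, and rough functions when $\xi^2/p$ is discrete.

## 3. Applications

### 3.1. Irregular sets and determinants

Assume A1–A3 and S. Theorem 2 applies to every Hölder function with compact support in $\mathcal B$, whatever its exponent. It also gives the asymptotic normality of two other statistics.

First, let $E$ be a relatively compact Borel subset of $\mathcal B$ whose boundary has upper Minkowski dimension less than one. It may have infinitely many components. Then $\|1_E(\cdot+h)-1_E\|_{L^2}^2=O(|h|^\delta)$ for some $\delta>0$, so $1_E\in W^{\alpha,2}$ for $\alpha<\delta/2$. The proportion of eigenvalues in $E$ thus satisfies the CLT, with $\varphi_f(t)=-\int_E\partial_x\theta(x,t)\,dx$.

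Second, for $x_0\in\mathcal B$, a smooth partition of unity puts $f(x)=\log(|x-x_0|/(x+1))$ in the required form. This gives the CLT for $p^{-1}\log\{|\det(\mathbf B_n-x_0\mathbf I)|/\det(\mathbf B_n+\mathbf I)\}$.

### 3.2. Power singularities

Let $J\subset\mathcal B$ be a compact interval, let $0<\beta<1$, and put $f_{x_0}(x)=|x-x_0|^{-\beta}1_J(x)$. This function lies in $W^{\alpha,2}$ for all $\alpha<1/2-\beta$. Theorem 2 therefore covers $\beta<1/2$, and this threshold cannot be raised.

**Proposition 1.** *Assume A1–A3 and $1/2<\beta<1$. For almost every $x_0\in J$, the sequence $\sqrt p\int f_{x_0}\,dG_n$ is not tight.*

## 4. Technical details

We derive the results from three lemmas. The first two are proved in the Appendix. The third is the main task and is proved at the end of this section. The letter $C$ denotes constants that do not depend on $n$.

**Lemma 1.** *Let $Q\subset\mathbb C^+\cup\mathcal B$ be compact. For triples in a small weak neighborhood $\mathcal U$ of $(c,H,\tilde H)$, the functions $s$ and $m$ extend holomorphically to a fixed complex neighborhood of $Q$. There they are uniformly bounded, $\Im s$ is bounded below by a positive constant, and they converge uniformly as the triple tends to $(c,H,\tilde H)$. Along a segment $(c_n,H_p,M^0+\tau(M^1-M^0))$ in $\mathcal U$,*
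$$\partial_\tau m=-c_n^{-1}s'\Delta(s),\qquad\Delta(s)=\int\frac t{1+ts}\,d(M^1-M^0)(t).\tag{4}$$

**Lemma 2.** *Assume A1. Let $t_j\ge0$ be deterministic, and let the $\mathbf u_j$ be i.i.d., either uniform on the sphere or $N(\mathbf0,\mathbf I/p)$. Put $\mathbf B=c_n\sum_jt_j\boldsymbol\Sigma^{1/2}\mathbf u_j\mathbf u_j^\top\boldsymbol\Sigma^{1/2}$ and $F=F^{c_n,H_p,n^{-1}\sum_j\delta_{t_j}}$. Then, with $C$ independent of $\boldsymbol\Sigma$ and the $t_j$,*
$$\Pr\big(p\|F^{\mathbf B}-F\|_\infty>C\log^2n\big)\le C/n.$$

**Lemma 3.** *Let $J\subset\mathcal B$ be a compact interval, let $0<\varepsilon<1/10$, and put $K=n^\varepsilon$. Let $\mathbf x_j\sim N(\mathbf0,w_j\boldsymbol\Sigma)$ be independent, where the $w_j$ are deterministic and $w_j\boldsymbol\Sigma\succeq K^{-1}\mathbf I$. Put $W_n=n^{-1}\sum_j\delta_{w_j}$ and $F=F^{c_n,H_p,W_n}$. Suppose that $(c_n,H_p,W_n)$ lies in a sufficiently small fixed neighborhood of $(c,H,\tilde H)$. Then, uniformly in the $w_j$ and in Borel $f\in L^2$ supported in $J$,*
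$$\Pr\Big(\Big|\operatorname{tr}f(\mathbf B_n)-p\int f\,dF\Big|>K^{45}\sqrt n\,\|f\|_{L^2}\Big)\le C/K.$$

**Proof of Theorem 1.** We may assume that the supports lie in one compact interval $J\subset\mathcal B$.

In case (a), condition on the $w_j$. The hypotheses of Lemma 3 hold with probability tending to one, and $\varepsilon$ is arbitrary. It remains to replace $W_n$ by $\tilde H_n$. The function $t/(1+ts)$ is Lipschitz in $\log t$, locally uniformly in $s\in\mathbb C^+$, and $\mathbb E|\log(\chi_p^2/p)|=O(p^{-1/2})$. By (4), the densities of $F^{c_n,H_p,W_n}$ and $F^{c_n,H_p,\tilde H_n}$ differ by $O_P(p^{-1/2})$ uniformly on $J$. This proves case (a).

In case (b), let $r^2$ be the density of $\log w$, with $r\ge0$. The variable $Z=\log(\chi_p^2/p)$ has mean $O(1/p)$, variance $v=O(1/p)$ and fourth moment $O(p^{-2})$. Since $r\in W^{1,2}$,
$$r(\cdot-Z)=r-(Z-\mathbb EZ)r'+o(p^{-1/2})\quad\text{in }L^2(dx\otimes\Pr).$$
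The square root of the density of $\log w+Z$ is therefore $(r^2+vr'^2)^{1/2}+o(p^{-1/2})$ in $L^2(dx)$. The function $v^{-1}\{(r^2+vr'^2)^{1/2}-r\}^2$ is dominated by $r'^2$. It tends to zero almost everywhere, because $r'=0$ almost everywhere on $\{r=0\}$. Hence the squared Hellinger distance between the laws of $pw$ and $w\chi_p^2$ is $o(1/p)$. The two samples of $n$ radii can be coupled to agree with probability tending to one, and case (a) applies. □

**Proof of Theorem 2.** We first show that $\sqrt p\int f\,dG_{n1}\to0$ in probability. For $f^{\rm a}$, this follows from Lemma 2, applied given the radii, and integration by parts. For $f^{\rm r}$, assume $\alpha\le1$ and let $h_n$ be its mollification at scale $p^{-1/4}$. Then $\|h_n'\|_{L^1}=O(p^{1/4})$ and $\|f^{\rm r}-h_n\|_{L^2}=O(p^{-\alpha/4})$. Lemma 2 and Theorem 1 give
$$\sqrt p\int f^{\rm r}dG_{n1}=O_P\big(p^{-1/4}\log^2p+p^{\varepsilon-\alpha/4}\big),$$
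and we take $\varepsilon<\alpha/4$.

Next we prove that
$$\int f\,dG_{n2}=c_n^{-1}\int\varphi_f\,d(\tilde H_n-M_p)+o_P(p^{-1/2}).\tag{5}$$
Take $M^0=M_p$ and $M^1=\tilde H_n$ in (4). Then $\mathbb E|\Delta(s)|^2\le n^{-1}(\Im s)^{-2}$. By Cauchy's formula, $\Delta$ and $\Delta'$ are $O_P(n^{-1/2})$ locally uniformly. By Lemma 1, the Stieltjes transform of $G_{n2}$ thus equals
$$-c_n^{-1}s'(z)\Delta(s(z))+o_P(p^{-1/2})\tag{6}$$
uniformly on compact subsets of $\mathbb C^+\cup\mathcal B$, where $s$ now belongs to the limiting triple. Taking imaginary parts on $\mathcal B$ proves (5) for $f^{\rm r}$.

The Nevanlinna representation of $\log(1+ts(z))$ gives
$$\frac{ts'(z)}{1+ts(z)}=\int_0^\infty\frac{\theta(x,t)}{(x-z)^2}\,dx.$$
So (6) also proves (5) for the real and imaginary parts of $(x-z)^{-1}$. Their derivatives span a dense subspace of $L^1(0,\infty)$. Indeed, a bounded function that annihilates them, extended by zero to $\mathbb R$, has a constant harmonic extension and so vanishes.

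To extend (5) to every $f^{\rm a}$, it suffices to bound both integrals in (5) by $O_P(p^{-1/2})\|(f^{\rm a})'\|_{L^1}$. We have $\|\tilde H_n-M_p\|_\infty=O_P(p^{-1/2})$. On the right of (5), use the monotonicity of $\theta(x,\cdot)$. On the left, use
$$\|F^{c,H,M}-F^{c,H,M'}\|_\infty\le c^{-1}\|M-M'\|_\infty,$$
which holds for all triples. To prove it, realize both laws as limits of Gaussian models with $N$ columns, whose weights $t_j,t_j'$ are the $j/(N+1)$-quantiles of $M,M'$. With $l=\lceil(N+1)\|M-M'\|_\infty\rceil$, we have $t_j'\le t_{j+l}$. After pairing columns accordingly, one matrix is at most the other plus a matrix of rank $l$. Apply interlacing, let $N\to\infty$, and exchange $M$ and $M'$.

Finally, $\varphi_f$ is bounded. It is continuous by dominated convergence, since for each $t$ the boundary value $1+ts(x)$ is nonzero for almost every $x$. The Lindeberg CLT, A3 and (5) finish the proof. □

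**Proof of Proposition 1.** Put $S(x_0)=p\int f_{x_0}dG_n$, and fix a compact interval $J'$ in the interior of $J$. By Lemmas 1 and 2, with probability tending to one, every gap between eigenvalues that meets $J'$ has length $d\le Cn^{-1}\log^2n$. By Lemma 1, the centering term of $S$ has second derivative $O(p)$ on $J'$. Hence $S''\ge d^{-\beta-2}/C$ on the part of such a gap in $J'$.

For $1/2<\beta'<\beta$, the set $\{|S|\le p^{\beta'}\}$ therefore meets that part in measure at most $Cd(p^{\beta'}d^\beta)^{1/2}=o(d)$. It follows that $\int_{J'}\Pr(|S(x_0)|\le p^{\beta'})\,dx_0\to0$. Fatou's lemma gives the claim. □

**Proof of Lemma 3.** We take $n$ large, and allow constants to depend on $\varepsilon$, $J$ and the limiting triple. Choose compact intervals $I_1,I_2,I_3\subset(0,\infty)$ such that each of $\sqrt J,I_1,I_2$ lies in the interior of the next interval, and $y^2\in\mathcal B$ for $y\in I_3$.

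Put $\kappa=nK$. Since $w_j\boldsymbol\Sigma\succeq K^{-1}\mathbf I$, we may write
$$\mathbf X=n^{-1/2}(\mathbf x_1,\dots,\mathbf x_n)=\mathbf X_0+\mathbf W,$$
where $\mathbf W$ is independent of $\mathbf X_0$ and has i.i.d. $N(0,1/\kappa)$ entries. All moments of $\|\mathbf W\|$ are bounded, and $\Pr(\|\mathbf W\|>1)\le e^{-n}$.

Let $\mathbf X=\sum_iy_i\mathbf l_i\mathbf r_i^\top$ be the singular value decomposition, with an independent random sign on each pair $(\mathbf l_i,\mathbf r_i)$. We label the $\min(n,p)$ terms so that $y_i^2$ is the $i$th smallest eigenvalue of $\mathbf B_n$. Define the symmetric matrix $\mathbf T$ by
$$T_{ij}=\tfrac12(\mathbf l_i^\top\mathbf X_0\mathbf r_j+\mathbf l_j^\top\mathbf X_0\mathbf r_i),\qquad\text{so that}\quad\|\mathbf T-\operatorname{diag}(y)\|\le\|\mathbf W\|.$$
Given $\mathbf X_0$, the singular values and the two frames have a density proportional to
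$$\prod_{i<j}|y_i^2-y_j^2|\prod_iy_i^{|n-p|}\exp\Big(-\frac\kappa2\sum_iy_i^2+\kappa\sum_iy_iT_{ii}\Big)\tag{7}$$
with respect to Lebesgue measure and the invariant measures on frames.

Let $\mathcal Y$ consist of the points $\pm y_i$ and $|n-p|$ zeros. Define its deterministic counterpart $\nu$ by
$$\int\phi\,d\nu=p\int\{\phi(\sqrt x)+\phi(-\sqrt x)\}\,dF(x)+(n-p)\phi(0).$$
Let $\mathcal R=\{p\|F^{\mathbf B_n}-F\|_\infty\le K\}$. On this event,
$$\Big|\sum_{\mu\in\mathcal Y}\phi(\mu)-\int\phi\,d\nu\Big|\le K\operatorname{TV}(\phi),\tag{8}$$
where TV denotes total variation. Define $V$ and $a$ on $I_3$, and $\zeta$ with values in $I_3$, by
$$V'(y)=\mathrm{p.v.}\!\int\frac{d\nu(\mu)}{y-\mu},\qquad a(y)=y-\frac{V'(y)}\kappa,\qquad pF(\zeta(v)^2)=v.$$
We have $V'(y)=-2py\,\Re m(y^2)+(n-p)/y$, where $m$ is the Stieltjes transform of $F$. By Lemma 1, every derivative of $V$ is $O(n)$, $\zeta'\asymp1/n$, and $\zeta^{(j)}=O(n^{-j})$. The event $\mathcal R$ amounts to one interval constraint on each $y_i$, namely $-K\le pF(y_i^2)-i\le K-1$. Finally, put
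$$e_i=\kappa\{T_{ii}-a(y_i)\},\qquad\bar e_i=\mathbb E(e_i\mid y).$$
Conditioning on $y$ means conditioning on all singular values. The norm $\|\cdot\|_2$ below is that of $L^2(\Pr)$. We establish four facts.

**Fact 1.** *Let $\ell=K^{-4}$, $\zeta(i)\in I_1$ and $I=\{j:|j-i|\le C_1n\ell\}$, with $C_1$ fixed. The principal submatrix $\mathbf T_I$ satisfies*
$$\Pr\big(\mathcal R,\ \|\mathbf T_I-a(y_i)\mathbf I\|>C\sqrt\ell\big)\le2e^{-n\ell}.$$

We first show that, for $n^{-1/4}\le h\le1/C$,
$$\Pr\big(\mathcal R,\ |e_j|\ge\kappa h\text{ for some }j\text{ with }y_j\in I_2\big)\le e^{-\kappa h^2/C}.\tag{9}$$
Permute the labels at random. Let $q$ be the density of $y_j$ given $\mathbf X_0$, the frames and the other singular values. Consider a point $y_j\in I_2$ at which $\mathcal R$ holds and $e_j\ge\kappa h$. Let $r$ be a small constant multiple of $h$. The function
$$\phi(\mu)=\frac1r\int_0^r\log|y_j+u-\mu|\,du-\log|y_j+\mathrm i/n-\mu|$$
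has supremum norm and total variation $O(\log n)$. Also $\int\phi\,d\nu=rV'(y_j)/2+O(nr^2+1)$. By (7) and (8),
$$\frac1r\int_0^r\log\frac{q(y_j+u)}{q(y_j)}\,du\ge\frac{re_j}2-C\kappa r^2-CK\log n\ge\frac{\kappa h^2}{C}.$$
Since $\int q=1$, Jensen's inequality gives $q(y_j)\le r^{-1}e^{-\kappa h^2/C}$. Integrate over such points and sum over $j$. Shifting to the left treats $e_j\le-\kappa h$. This proves (9).

Now fix a unit vector $\mathbf v\in\mathbb R^I$, and a reflection $\mathbf O$ of $\mathbb R^I$ that takes the $i$th basis vector to $\mathbf v$. Apply $\mathbf O$ to both frames. This preserves $y$ and the invariant measures. It replaces $\mathbf T_I$ by $\mathbf O\mathbf T_I\mathbf O$, and so $T_{ii}$ by $\mathbf v^\top\mathbf T_I\mathbf v$.

The matrix $\mathbf O\mathbf T_I\mathbf O-\mathbf T_I$ has trace zero and rank at most two. On $\mathcal R\cap\{\|\mathbf W\|\le1\}$ its norm is $O(1)$, and the $y_j$, $j\in I$, lie in an interval of length $O(\ell)$. The logarithm of (7) thus changes by $O(\kappa\ell)$. By (9),
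$$\Pr\big(\mathcal R,\ \|\mathbf W\|\le1,\ |\mathbf v^\top\mathbf T_I\mathbf v-a(y_i)|\ge h\big)\le e^{C\kappa\ell-\kappa h^2/C}.$$
Take a union bound over a $1/4$-net of size at most $9^{|I|}$, with $h$ a large multiple of $\sqrt\ell$. This proves Fact 1.

**Fact 2.** *With the supremum taken over $\psi$ supported in $I_2$ with $\|\psi\|_{C^4}\le1$,*
$$\Big\|1_{\mathcal R}\sup_\psi\Big|\sum_je_j\psi(y_j)\Big|\Big\|_2\le CnK.\tag{10}$$
*Moreover, for every Borel set $E\subset I_1$ of Lebesgue measure $|E|$,*
$$\Pr(\mathcal R,\ y_j\in E\text{ for some }j)\le CnK^2|E|.\tag{11}$$

Fix a smooth $\psi$ supported in $I_3$, extend it to an odd function, and put $\Psi(\mathbf X)=\sum_j\psi(y_j)\mathbf l_j\mathbf r_j^\top$. This is the off-diagonal block of $\psi$ applied to $\left(\begin{smallmatrix}0&\mathbf X\\\mathbf X^\top&0\end{smallmatrix}\right)$. It is therefore $\|\psi'\|_\infty$-Lipschitz in the Frobenius norm. By Gaussian integration by parts, $\delta=\kappa\operatorname{tr}(\mathbf W^\top\Psi)-\operatorname{div}\Psi$ satisfies
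$$\mathbb E\delta^2\le\kappa n\|\psi\|_\infty^2+np\|\psi'\|_\infty^2.$$
The field $\Psi$ moves only the singular values. The Jacobian in (7) thus gives
$$\operatorname{div}\Psi=\sum_j\Big\{\psi'(y_j)+\sum_{\mu\in\mathcal Y,\,\mu\ne\pm y_j}\frac{\psi(y_j)}{y_j-\mu}\Big\}=\frac14\sum_{\mu,\mu'\in\mathcal Y}\frac{\psi(\mu)-\psi(\mu')}{\mu-\mu'}+O(n\|\psi'\|_\infty).$$
The last quotient equals $\int_0^1\psi'(\mu'+u(\mu-\mu'))\,du$, so its total variation in each variable is at most $\|\psi''\|_{L^1}$. Applying (8) three times, we obtain on $\mathcal R$
$$\operatorname{div}\Psi=\int_0^\infty\psi V'\,d\nu+O(nK\|\psi\|_{C^2})=\sum_j\psi(y_j)V'(y_j)+O(nK\|\psi\|_{C^2}).$$
By the definition of $e_j$,
$$\sum_je_j\psi(y_j)=\sum_j\psi(y_j)V'(y_j)-\operatorname{div}\Psi-\delta.$$
On $\mathcal R$, this has $L^2$ norm at most $CnK\|\psi\|_{C^2}$. To get (10), expand $\psi$ in a Fourier series on $I_3$ and multiply by a fixed cutoff equal to one on $I_2$. The $k$th coefficient is $O(k^{-4})$ and the $k$th mode has $C^2$ norm $O(k^2)$, so the bounds are summable.

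For (11), take $\psi\ge0$ equal to one on $I_1$. Put $E_j=E\cap\zeta([j-K,j+K])$ and $\phi_j(y)=|E_j\cap[0,y]|$. Gaussian integration by parts gives
$$\Pr(y_j\in E_j)=\mathbb E\{\phi_j'(y_j)\psi(y_j)\}=\mathbb E\{\phi_j(y_j)\delta\}\le CnK|E_j|.$$
Summing over $j$ proves (11).

**Fact 3.** *If $\zeta(i)\in I_1$, then $\|1_{\mathcal R}\bar e_i\|_2\le CK^{21}$.*

For distinct labels, put $\Pi(i_0,\dots,i_k)=\mathbb E(T_{i_0i_1}T_{i_1i_2}\cdots T_{i_ki_0}\mid y)$. Let $\mathcal D$ generate the simultaneous rotation of both frames with $\mathcal D\mathbf l_{i_0}=\mathbf l_{i_k}$ and $\mathcal D\mathbf l_{i_k}=-\mathbf l_{i_0}$. Applied to the logarithm of (7), it gives $2\kappa(y_{i_0}-y_{i_k})T_{i_ki_0}$. Integrating $\mathcal D(T_{i_0i_1}\cdots T_{i_{k-1}i_k})$ by parts over the frames, and averaging over $\mathbf X_0$, yields
$$\Pi(i_1,\dots,i_k)-\Pi(i_0,\dots,i_{k-1})=2\kappa(y_{i_k}-y_{i_0})\,\Pi(i_0,\dots,i_k).$$
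This is the recursion for divided differences. The values $\bar T_j=\mathbb E(T_{jj}\mid y)$, placed at the nodes $y_j$, therefore satisfy
$$\bar T[y_{i_0},\dots,y_{i_k}]=(2\kappa)^k\,\Pi(i_0,\dots,i_k).\tag{12}$$

Fix $k=\lceil1/\varepsilon\rceil$ and a smooth nonzero bump $0\le\chi\le1$ supported in $[-1,1]$. For $1\le r\le k$, put $\chi_r(y)=\chi((y-\zeta(i))/\ell-3r)$. On $\mathcal R$, these supports and the point $y_i$ are at mutual distances of order $\ell$. Consider
$$\Theta=n^{-k}\sum_{i_1,\dots,i_k}\chi_1(y_{i_1})\cdots\chi_k(y_{i_k})\ \bar e[y_i,y_{i_1},\dots,y_{i_k}].$$
Recall that $\bar e=\kappa(\bar T-a)$. On $\mathcal R$, the smooth function $a$ contributes $O(\kappa\ell^k)=O(1)$. With $\mathbf D_r=\operatorname{diag}(\chi_r(y_j))$, identity (12) shows that $\bar T$ contributes
$$\kappa(2K)^k\,\mathbb E\{(\mathbf T\mathbf D_1\mathbf T\cdots\mathbf D_k\mathbf T)_{ii}\mid y\}.$$
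Only off-diagonal entries of a block $\mathbf T_I$ as in Fact 1 occur here. The product is thus $O(\ell^{(k+1)/2})$, except on an exponentially unlikely event where it is at most $\|\mathbf W\|^{k+1}$. Since $\kappa K^k\ell^{(k+1)/2}=nK^{-k-1}\le1$, we get $\|1_{\mathcal R}\Theta\|_2\le C$.

On the other hand, put $\omega_r(y)=n^{-1}\sum_j\chi_r(y_j)/(y-y_j)$. Expanding the divided difference gives
$$\Theta=\bar e_i\prod_r\omega_r(y_i)+\frac1n\sum_r\sum_j\bar e_j\psi_r(y_j),\qquad\psi_r(y)=\frac{\chi_r(y)}{y-y_i}\prod_{r'\ne r}\omega_{r'}(y).$$
On $\mathcal R$ we have $\sum_j\chi_r(y_j)\asymp n\ell$. Hence $|\omega_r(y_i)|\asymp1$ and $\|\psi_r\|_{C^4}=O(\ell^{-5})$. The functions $\psi_r$ and the event $\mathcal R$ depend only on $y$. By (10) and conditional Jensen, the second term therefore has $L^2$ norm $O(K\ell^{-5})=O(K^{21})$ on $\mathcal R$. This proves Fact 3.

For the last fact, take a window of $N=\lfloor\varepsilon_0n\rfloor$ consecutive labels, where $\varepsilon_0>0$ is a small constant. We require $\zeta$ to map these labels and the next $N$ into $I_1$. Shift the labels and the argument of $\zeta$ so that the window is $\{1,\dots,N\}$, and write $y_k=\zeta(v_k)$.

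Let $\Omega=\mathcal Y\setminus\{\pm y_1,\dots,\pm y_N\}$. Call $\Omega$ *good* if its points satisfy the constraints of $\mathcal R$ with $K/10$ in place of $K$. The ordered window configurations that complete a good $\Omega$ to a point of $\mathcal R$ form a convex set. Let $Q_\Omega$ be the probability measure on this set with density proportional to
$$\prod_{k<l}(y_l^2-y_k^2)\prod_k\Big\{e^{-V(y_k)}\prod_{\mu\in\Omega}|y_k-\mu|\Big\}.\tag{13}$$
Put $L=N+4K$ and $\mathbb T=[-2K,N+2K)$. Let $\mathbb P_N$ be the COE law of $v_1<\dots<v_N$ in $\mathbb T$, with density proportional to $\prod_{k<l}\sin(\pi(v_l-v_k)/L)$.

**Fact 4.** *For good $\Omega$, we have $Q_\Omega\le e^{CK^3\log n}\,\mathbb P_N$ in the variables $v_k$.*

Up to a constant, the logarithm of the density ratio is
$$\Gamma=\sum_{k<l}\log\frac{\zeta(v_l)^2-\zeta(v_k)^2}{\sin(\pi(v_l-v_k)/L)}+\sum_k\Big\{\log\zeta'(v_k)-V(y_k)+\sum_{\mu\in\Omega}\log|y_k-\mu|\Big\}.$$
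Let $\Gamma_+\ge\Gamma$ be obtained by replacing $|y_k-\mu|$ with $|y_k+\mathrm i/n-\mu|$. This function is smooth on the box $\max_k|v_k-k|\le K$. Let $D$ be the distance from $v_k$ to the endpoints of $\mathbb T$, so that $D\asymp K+\min(k,N-k)$. We have
$$\partial_k\Gamma_+=\sum_{l\ne k}\mathcal K(v_l)+\zeta'(v_k)\Big\{\sum_{\mu\in\Omega}\Re\frac1{y_k+\mathrm i/n-\mu}-V'(y_k)\Big\}+O(1/n),$$
where
$$\mathcal K(v)=\frac{2y_k\zeta'(v_k)}{y_k^2-\zeta(v)^2}-\frac\pi L\cot\frac{\pi(v_k-v)}L.$$

Subtract $(v_k-v)^{-1}$ from each of the two terms of $\mathcal K$. The first difference is $O(1/n)$, with derivative $O(n^{-2})$. The second is monotone and $O(1/D)$ on $\mathbb T$. Replacing the sum over $l$ by $\int_{\mathbb T}\mathcal K$ therefore costs $O(K/D)$.

Next, replace the counting measure of $\Omega$ by the restriction of $\nu$ to the complement of $\pm\zeta(\mathbb T)$. These measures differ by $O(K)$ on every interval, and both vanish on $\zeta((K,N-K))$. Off that interval, the summand multiplied by $\zeta'(v_k)$ has supremum norm and variation $O(1/D)$ if $D\ge6K$, and $O(1)$ in any case. This replacement costs $O(K^2/D)$. Removing $\mathrm i/n$ from the resulting integral costs $O(D^{-2})$.

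The principal value integral of the cotangent over $\mathbb T$ is zero. The other integrals add up to $\zeta'(v_k)V'(y_k)$, which cancels. Hence $|\partial_k\Gamma_+|\le CK^2/D$, and the oscillation of $\Gamma_+$ on the box is $O(K^3\log n)$.

Because $\Omega$ is good, the set $\mathcal G$ of Lemma 4 in the Appendix lies in the support of $Q_\Omega$. On $\mathcal G$, the window points are at distance at least $K/(Cn)$ from $\Omega$, and
$$\Gamma_+-\Gamma\le\sum_{k,\mu}n^{-2}(y_k-\mu)^{-2}\le CK\log n.$$
Therefore
$$\frac{dQ_\Omega}{d\mathbb P_N}\le\frac{e^{\sup\Gamma_+}}{\int_{\mathcal G}e^\Gamma d\mathbb P_N}\le\frac{e^{CK^3\log n}}{\mathbb P_N(\mathcal G)},$$
and Lemma 4(ii) proves Fact 4.

**Conclusion.** Let $P_\Omega$ be the law of the window given a good $\Omega$ and $\mathcal R$. Integrating out the frames and $\mathbf X_0$ in (7), we find
$$\partial_{y_k}\log(dP_\Omega/dQ_\Omega)=\bar e_k.$$
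Every factor in (13) other than $e^{-V}$ is log-concave. The $N$ points following the window lie within $CN/n$ of it, so their factors contribute at least $n^2/(CN)$ to the Hessian of the negative logarithm. Since $V''=O(n)$, that Hessian is at least $n\mathbf I$ when $\varepsilon_0$ is small.

The Bakry–Émery inequality on convex sets [4] states that, under this Hessian bound, relative entropy is at most $1/(2n)$ times relative Fisher information. Thus
$$\operatorname{Ent}(P_\Omega\mid Q_\Omega)\le\frac1{2n}\,\mathbb E_{P_\Omega}\sum_k\bar e_k^2.\tag{14}$$

The middle halves of boundedly many windows cover $\sqrt J$. We may therefore assume that $f(y^2)$ is supported in $\zeta([N/4,3N/4])$, and that $S=K^2\sqrt n\,\|f\|_{L^2}$ is positive. The set $\{|f|>S\}$ has measure at most $(nK^4)^{-1}$. By (11), the probability that $\mathcal R$ holds and this set contains an eigenvalue is $O(K^{-2})$. By Cauchy–Schwarz, the set contributes $O(S)$ to $p\int f\,dF$. So we may also assume $|f|\le S$.

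Put $\phi(v)=f(\zeta(v)^2)/S$, so that $|\phi|\le1$ and $\int\phi^2\le C$. On $\mathcal R$,
$$Z:=S^{-1}\Big\{\operatorname{tr}f(\mathbf B_n)-p\int f\,dF\Big\}=\sum_{k=1}^N\phi(v_k)-\int_{\mathbb T}\phi.$$
Lemma 4(i), applied to $\pm\phi$, gives $\mathbb E_{\mathbb P_N}e^{|Z|}\le2e^{4K+C}$. By Fact 4, $\log\mathbb E_{Q_\Omega}e^{|Z|}\le K^4$. The entropy inequality gives
$$\mathbb E_{P_\Omega}|Z|\le\operatorname{Ent}(P_\Omega\mid Q_\Omega)+K^4.$$
Averaging over $\Omega$ and using (14) and Fact 3, we obtain
$$\mathbb E\big(|Z|;\ \mathcal R,\ \Omega\text{ good}\big)\le CK^{42}.$$
By Lemma 2, the event in this expectation has probability $1-O(1/n)$. Markov's inequality completes the proof. □

## Appendix

**Proof of Lemma 1.** Substituting the second equation of (2) into the first gives $s=\Phi(s,z)$. If $\Im s>0$, then $\Im g<0$. The integrands are therefore bounded and continuous near every point of $\mathbb C^+\times(\mathbb C^+\cup(0,\infty))$. Thus $\Phi$ is holomorphic there and depends continuously on the triple, locally uniformly.

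With $\varpi=\sigma t/\{(\sigma g-z)(1+ts)\}$, we have $\partial_s\Phi=c\iint\varpi^2\,dH\,dM$. At a fixed point with $\Im z\ge0$, taking imaginary parts in (2) gives $c\iint|\varpi|^2\,dH\,dM\le1$, strictly if $\Im z>0$. So $\partial_s\Phi=1$ forces $z$ to be real and $\varpi$ to be real almost everywhere. Then $sg=c\iint\varpi\,dH\,dM$ and $m=(sg/c-1)/z$ are real, which is impossible on $\mathcal B$.

Hence $s(z)$ is a simple zero of $s-\Phi$ for $z\in Q$. Rouché's theorem and the implicit function theorem give, for nearby triples, a nearby zero that is holomorphic in $z$ and continuous in the triple. For $z\in\mathbb C^+$, the map $\Phi(\cdot,z)$ sends $\mathbb C^+$ into itself and is not the identity. It has only one fixed point by the Schwarz lemma, so the nearby zero is the required solution. Compactness of $Q$ gives the uniform statements.

Finally, put $d=1-\partial_s\Phi$ and $h=\int\sigma(\sigma g-z)^{-2}dH_p$. Differentiating (2) gives $s'=c_nh/d$, $\partial_\tau g=\Delta(s)/d$ and $\partial_\tau m=-h\,\partial_\tau g$. This is (4). □

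**Proof of Lemma 2.** The notation of this proof is local. The cases $\boldsymbol\Sigma=0$ and $t_j\equiv0$ are trivial. We may take $\boldsymbol\Sigma$ invertible: otherwise add $h\mathbf I$, let $h\downarrow0$, and use Lemma 1 and the weak lower semicontinuity of the Kolmogorov distance.

It suffices to prove the bound at each fixed $x>0$ with failure probability $O(n^{-3})$. Right continuity extends it to $x=0$. Monotonicity and a union bound over $0$ and the $j/p$-quantiles of $F$ then give the lemma.

*Reduction to a sum.* Put $\tau_k=c_nt_k$, $\mathbf Y_0=-x\boldsymbol\Sigma^{-1}$ and $\mathbf Y_k=\mathbf Y_{k-1}+\tau_k\mathbf u_k\mathbf u_k^\top$. By Sylvester's law of inertia, $F^{\mathbf B}(x)=F^{\mathbf Y_n}(0)$. Likewise, for $h>0$,
$$F^{\mathbf B}(x-h\|\boldsymbol\Sigma\|)\le F^{\mathbf Y_n}(-h)\le F^{\mathbf Y_n}(h)\le F^{\mathbf B}(x+h\|\boldsymbol\Sigma\|).$$
Consider the Gaussian model in which each $t_j$ and each eigenvalue of $\boldsymbol\Sigma$ is repeated $l$ times, and let $l\to\infty$. By [19, Theorem 1.1], the spectral distribution of the corresponding sum converges to a compactly supported law $\nu$ whose Stieltjes transform satisfies
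$$m=\frac1p\operatorname{tr}\Big(\mathbf Y_0-z+\frac1p\sum_kb_k\Big)^{-1},\qquad b_k=\frac{\tau_k}{1+\tau_km}.$$
The preceding inequalities and the continuity of $F$ at $x$ give $\nu(\{0\})=0$ and $\nu((-\infty,0])=F(x)$.

Set $z_n=z$ and $z_{k-1}=z_k-b_k/p$. With principal logarithms,
$$p\int\log(\lambda-z)\,d\nu(\lambda)=\operatorname{tr}\log(\mathbf Y_0-z_0)+\sum_k\{\log(1+\tau_km)-b_km\}.\tag{15}$$
Indeed, both sides have derivative $-pm$, and their difference vanishes as $z\to\mathrm i\infty$.

*The recursion.* Let $C_0$ be large and put $T=C_0\log^2n$. Constants in this step do not depend on $C_0$. The quantity $p\eta\,\Im m(\mathrm i\eta)$ increases continuously from $0$ to $p$, so we can choose $z=\mathrm i\eta$ at which it equals $C_0T$. Rescale $\mathbf Y_0$, the $\tau_k$ and $z$ so that $\Im m=1$.

Then $-\Im b_k=|b_k|^2\le1$. The numbers $\Lambda_k=p\Im z_k$ satisfy $\Lambda_{k-1}=\Lambda_k+|b_k|^2$, $\Lambda_n=C_0T$ and $\Lambda_0\le p$. Consequently,
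$$\sum_k\frac{|b_k|^2}{\Lambda_k}\le C\log n,\qquad\sum_kE_k\le C\log^2n,\qquad E_k:=|b_k|^2\Big(\frac{T^2}{\Lambda_k^2}+\frac{\log n}{\Lambda_k}\Big).\tag{16}$$
Put $d_k=p^{-1}\operatorname{tr}(\mathbf Y_k-z_k)^{-1}-m$ and $X_k=\Lambda_kd_k$, so that $X_0=0$. We stop when $|X_k|$ first exceeds $T$.

Suppose $|X_{k-1}|\le T$, and drop the index $k$ from $b,\Lambda,\mathbf u$. Define
$$\mathbf R=(\mathbf Y_{k-1}-z_k)^{-1},\quad\gamma=\frac{\operatorname{tr}\mathbf R^2}{p^2},\quad\epsilon=\mathbf u^\top\mathbf R\mathbf u-\frac{\operatorname{tr}\mathbf R}p,\quad\epsilon'=\frac{\mathbf u^\top\mathbf R^2\mathbf u}p-\gamma.$$
We have $\|\mathbf R\|\le p/\Lambda$ and $(\mathbf Y_{k-1}-z_{k-1})^{-1}=\mathbf R(1+b\mathbf R/p)^{-1}$. The identity $\Im(\lambda-z)^{-1}=\Im z/|\lambda-z|^2$ at $z_{k-1}$ then gives
$$|\gamma|\le p^{-2}\|\mathbf R\|_F^2\le\Lambda^{-1}(1+CT/\Lambda).\tag{17}$$

For real symmetric $\mathbf C$ with $\|\mathbf C\|\le p/4$,
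$$\mathbb E\exp(\mathbf u^\top\mathbf C\mathbf u-\operatorname{tr}\mathbf C/p)\le\exp(2\|\mathbf C\|_F^2/p^2).\tag{18}$$
For Gaussian $\mathbf u$ this follows by diagonalization. The spherical case follows from it by Jensen's inequality, conditionally on the direction. By (17) and (18),
$$|\epsilon|+\Lambda|\epsilon'|\le C(\Lambda^{-1}\log n)^{1/2}$$
at all steps up to stopping, with probability $1-O(n^{-3})$.

On this event, $\varrho=\mathbf u^\top\mathbf R\mathbf u-m=d_{k-1}+\epsilon+O(1/\Lambda)$ has modulus at most $1/2$. The Sherman–Morrison formula gives
$$d_k=d_{k-1}+b\gamma-\frac{b(\gamma+\epsilon')}{1+b\varrho}+O(|b|^2/\Lambda^2).$$
Expanding the denominator, we get
$$X_k=\tilde X+N_k+O(E_k),\qquad\tilde X=\frac{1+b^2\gamma}{1+|b|^2/\Lambda}X_{k-1},\qquad N_k=\Lambda(b^2\gamma\epsilon-b\epsilon').$$
Here $|N_k|^2=O(E_k)$, and $|\tilde X|\le|X_{k-1}|+O(E_k)$ by (17). Write $\langle X\rangle=(1+|X|^2)^{1/2}$. Concavity of the square root gives
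$$\langle X_k\rangle\le\langle X_{k-1}\rangle+\Re(\tilde X\bar N_k)/\langle\tilde X\rangle+O(E_k).$$
The middle term is a centered quadratic form in $\mathbf u_k$. Its matrix is predictable and has squared Frobenius norm $O(p^2|b|^2/\Lambda)$. By (16), (18) and the maximal inequality for exponential supermartingales, the stopped partial sums are $O(\log n)$ with probability $1-O(n^{-3})$. Thus $|X_k|\le C\log^2n<T$ for large $C_0$, and stopping does not occur.

*Counting eigenvalues.* The determinant lemma shows that $\operatorname{tr}\log(\mathbf Y_k-z_k)$ has increment
$$\log(1+\tau_km)+\log(1+b\varrho)-\operatorname{tr}\log(1+b\mathbf R/p)=\log(1+\tau_km)-bm+b\epsilon+O(E_k).$$
The same martingale bound applies to the terms $b\epsilon$. Put $G=p(F^{\mathbf Y_n}-\nu)$. By (15) and (16), $\int\log(\lambda-z)\,dG=O(\log^2n)$. Also $\eta\int(\lambda-z)^{-1}dG=X_n$.

We finish with Pleijel's inequality, in the form
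$$\Big|\pi1_{\{\lambda\le0\}}+\arg(\lambda-\mathrm i\eta)+\Re\frac\eta{\lambda-\mathrm i\eta}\Big|\le\frac\pi2\,\Im\frac\eta{\lambda-\mathrm i\eta}.$$
It reduces to $0\le u-\sin u\cos u\le\frac\pi2\sin^2u$ on $[0,\pi/2]$. Integrating against $pF^{\mathbf Y_n}$ and $p\nu$ gives
$$\pi|G(0)|\le C\log^2n+T+\tfrac\pi2(2\Lambda_n+T)=O(\log^2n).\qquad\square$$

**Lemma 4.** *Let $\mathbb P_N$ be the COE law on $\mathbb T$ defined before Fact 4, with $\log^2N\le K\le\sqrt N$ and $N$ large.*

(i) *For bounded real Borel $\phi$,* $\ \log\mathbb E_{\mathbb P_N}\exp\sum_k\phi(v_k)\le(N/L)\int_{\mathbb T}(e^\phi-1)$.

(ii) *The set $\mathcal G=\{\max_k|v_k-k|\le0.6K,\ v_1\ge K/2,\ v_N\le N-K/2\}$ has $\mathbb P_N(\mathcal G)\ge e^{-CK^2\log N}$.*

**Proof.** (i) We use two results stated in [1]. A homogeneous real stable polynomial with nonnegative coefficients is strongly log-concave. If a homogeneous multiaffine polynomial is strongly log-concave, it remains so when its coefficients are raised to a power in $(0,1]$. In particular, the new polynomial is log-concave on the positive orthant.

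Let $u$ range over the $M$th roots of unity, $M\ge N$, and put $\mathbf a_u=(1,u,\dots,u^{N-1})^\top$. For an $N$-element set $U$ of roots, let $\mathcal V(U)$ be its Vandermonde determinant. By the Cauchy–Binet formula,
$$\det\Big(\sum_ux_u\mathbf a_u\mathbf a_u^*\Big)=\sum_U|\mathcal V(U)|^2\prod_{u\in U}x_u.$$
This polynomial is real stable, since the matrices $\mathbf a_u\mathbf a_u^*$ are positive semidefinite. Hence $\mathcal P(x)=\sum_U|\mathcal V(U)|\prod_{u\in U}x_u$ is log-concave. By homogeneity and rotation invariance, each partial derivative of $\log\mathcal P$ at $\mathbf1$ equals $N/M$. Thus
$$\log\{\mathcal P(x)/\mathcal P(\mathbf1)\}\le\frac NM\sum_u(x_u-1).$$
Identify $\mathbb T$ with the circle, take $x_u=e^{\phi(u)}$ and let $M\to\infty$. This proves (i) for continuous $\phi$. Bounded almost everywhere approximation gives the general case.

(ii) Put $u_k=(v_k+2K)/L$. By [6], the largest deviation over arcs of the COE counting function from its mean is $O_P(\log N)$. So $\max_k|Nu_k-k|\le K/10$ with probability at least $1/2$. The map $v_k\mapsto K/2+(N-K)u_k$ sends this event into $\mathcal G$. It contracts distances by the factor $\lambda=(N-K)/L$, so its Jacobian is at least $e^{-CK}$.

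The function $q(x)=x\cot x$ decreases on $[0,\pi)$, and $|q'(x)|\le C(\pi-x)^{-2}$. For $k<l$, put $x=\pi(u_l-u_k)$ and $j=l-k$. Then $\lambda x\ge\pi(j-CK)/N$. Concavity of $\log\sin$ gives
$$\log\frac{\sin x}{\sin\lambda x}\le\frac{1-\lambda}\lambda\,q(\lambda x)\le\frac{1-\lambda}\lambda\Big\{q\Big(\frac{\pi j}N\Big)+\frac{CKN}{(N-j)^2}\Big\}.$$
The symmetry $j\leftrightarrow N-j$ shows that $\sum_{j=1}^{N-1}(N-j)q(\pi j/N)=0$. Summing over pairs, the map lowers the log-density by at most $CK^2\log N$. This proves (ii). □

## References

[1] N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant, Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid, Ann. of Math. 199 (2024) 259–299.

[2] Z. Bai, H. Li, G. Pan, Central limit theorem for linear spectral statistics of large dimensional separable sample covariance matrices, Bernoulli 25 (2019) 1838–1869.

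[3] Z. Bai, J.W. Silverstein, CLT for linear spectral statistics of large-dimensional sample covariance matrices, Ann. Probab. 32 (2004) 553–605.

[4] S.G. Bobkov, M. Ledoux, From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities, Geom. Funct. Anal. 10 (2000) 1028–1052.

[5] P. Bourgade, L. Erdős, H.-T. Yau, Universality of general β-ensembles, Duke Math. J. 163 (2014) 1127–1190.

[6] R. Chhaibi, T. Madaule, J. Najnudel, On the maximum of the CβE field, Duke Math. J. 167 (2018) 2243–2345.

[7] B. Collins, A. Guionnet, E. Maurel-Segala, Asymptotics of unitary and orthogonal matrix integrals, Adv. Math. 222 (2009) 172–215.

[8] R. Couillet, W. Hachem, Analysis of the limiting spectral measure of large random matrices of the separable covariance type, Random Matrices Theory Appl. 3 (2014) 1450016.

[9] A. Figalli, A. Guionnet, Universality in several-matrix models via approximate transport maps, Acta Math. 217 (2016) 81–176.

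[10] J. Hu, W. Li, Z. Liu, W. Zhou, High-dimensional covariance matrices in elliptical distributions with application to spherical test, Ann. Statist. 47 (2019) 527–555.

[11] J. Hu, W. Li, W. Zhou, Central limit theorem for mutual information of large MIMO systems with elliptically correlated channels, IEEE Trans. Inform. Theory 65 (2019) 7168–7180.

[12] J. Huang, B. Landon, Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general β and potentials, Probab. Theory Related Fields 175 (2019) 209–253.

[13] H.C. Ji, J.O. Lee, Gaussian fluctuations for linear spectral statistics of deformed Wigner matrices, arXiv:1712.00931.

[14] B. Landon, P. Sosoe, Almost-optimal bulk regularity conditions in the CLT for Wigner matrices, arXiv:2204.03419.

[15] W. Li, J. Yao, On structure testing for component covariance matrices of a high dimensional mixture, J. R. Stat. Soc. Ser. B 80 (2018) 293–318.

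[16] J. Najim, J. Yao, Gaussian fluctuations for linear spectral statistics of large random covariance matrices, Ann. Appl. Probab. 26 (2016) 1837–1887.

[17] J. Ren, X. Han, Q. Yang, Y. Chen, Central limit theorem for linear spectral statistics of high-dimensional separable covariance matrices under general conditions, arXiv:2612.01336.

[18] M. Shcherbina, Change of variables as a method to study general β-models: bulk universality, J. Math. Phys. 55 (2014) 043504.

[19] J.W. Silverstein, Z. Bai, On the empirical distribution of eigenvalues of a class of large dimensional random matrices, J. Multivariate Anal. 54 (1995) 175–192.

[20] Y. Yin, W. Zhou, Limiting behavior of bilinear forms for the resolvent of sample covariance matrices under elliptical distribution with applications, arXiv:2312.16373.

[21] L. Zhang, Ph.D. thesis, National University of Singapore, 2006.

[22] Y. Zhang, J. Hu, W. Li, CLT for linear spectral statistics of high-dimensional sample covariance matrices in elliptical distributions, J. Multivariate Anal. 191 (2022) 105007.
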